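# A Short Proof for Massively Parallel Balanced Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mirjalali and Zarrabi-Zadeh showed that a sequential α-approximation for weighted balanced k-center yields a two-round (5α + 2)-approximation in the massively parallel computation (MPC) model. Their algorithm uses O(n/m + mk) space and O(k) average communication per machine. We give a short, self-contained proof of this theorem. A clustering is viewed as a labeling of units of demand, so the same labeling serves both the input and its coreset. The communication bound follows by counting. Separately, we show that a greedy procedure can replace the sequential algorithm. It achieves factor 19 with the same resources, whereas the theorem gives 27 for α = 5.

**Keywords** Balanced clustering; k-center; Massively parallel computation; Coresets.

## 1 Introduction

In the *weighted balanced k-center* problem, each of n points in a metric space has a demand. The demands must be served by k centers of capacity L, placed at input points. A demand may be split, and several centers may share a location. The goal is to minimize the longest distance over which any demand is served.

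In the MPC model, the input is spread over m machines, each holding O(n/m) points. A round consists of polynomial-time local computation followed by an exchange of messages. The relevant resources are the number of rounds, the memory of each machine, and the communication.

**Related work.** Gonzalez [4] gave a greedy 2-approximation for k-center without capacities. Malkomes et al. [6] obtained a two-round 4-approximation by running it on each machine and then on the union of the results. For uniform soft capacities, Khuller and Sussmann [5] gave a sequential 5-approximation, the best factor we know of.

Bateni et al. [1] obtained a distributed 32α-approximation for balanced k-center through *mapping coresets*. We borrow their view of a coreset as a displaced copy of the input. Mirjalali and Zarrabi-Zadeh [7, Theorem 4] improved the factor to 5α + 2, and theirs is the only earlier proof of this bound that we know. Besides analyzing the greedy algorithm, it transforms assignments three times:

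1. It transfers an optimal assignment to the coreset and verifies the constraints.
2. It transfers a coreset assignment back by decomposing a flow in a tripartite graph.
3. It bounds the communication by canceling cycles in the assignment.

**Our results.**

- We reprove the theorem of [7] in Section 3, keeping their coreset and their distance estimates. The first transformation disappears, because the feasibility of a labeling does not depend on where the demand is located. The second reduces to removing items from a queue. The third is unnecessary, because an answer that fits in O(mk) words can be forwarded as it stands. Cycle canceling is needed only if the sequential algorithm is exempted from the theorem's memory bound. Remark 3 covers that reading too.
- In Section 4 we obtain factor 19 without a sequential subroutine, flows, or linear programming. This gives a second proof of the theorem for every α ≥ 17/5. Section 3 does not depend on it.

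## 2 Preliminaries

### 2.1 Balanced Clustering

Let S be a set of n points with metric d and positive integer weights w, of total weight at most kL. (Positivity is also needed in [7], whose Lemma 2 uses that every point is assigned to a center.)

Place w(p) *units* at each point p, and write x(u) for the location of unit u. A *clustering* consists of centers c₁, …, c_k ∈ S, not necessarily distinct, and a labeling σ of the units by 1, …, k that uses each label at most L times. Its cost is

$$\max_u\, d\big(x(u),c_{\sigma(u)}\big),$$

and OPT denotes the minimum cost.

Units are never stored individually. A clustering is written as its centers and a list of *triples* (p, j, a), each saying that a > 0 units at p receive label j. Such a list is exactly an assignment in the sense of [7].

### 2.2 Memory

Space and communication are measured in words. A word holds a point or a number, and a machine can evaluate the distance between any two points it holds.

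Let 𝒜 be a sequential α-approximation algorithm for the weighted problem. The theorem bounds the memory of every machine by O(n/m + mk), including the machine that runs 𝒜 on up to mk points. For n ≤ m²k, this bound is O(mk). So in [7], as here, the space bound presupposes that 𝒜 uses O(N + k) words on N weighted points, its answer included. We adopt this convention, except in Remark 3.

### 2.3 Farthest-Point Algorithm

The procedure GMM(P, k) of [4] chooses an arbitrary point of P. It then repeatedly adds a point of P farthest from those already chosen, until it has min(k, |P|) points. It uses polynomial time and O(|P|) space.

## 3 MPC Algorithm for Balanced Clustering

Machine i holds the part Sᵢ of S. It lines up its units in at most k queues and reports their lengths to a central machine, which decides how each queue is divided.

---

**Algorithm 1** Clustering by Queues

1. *(Round 1, machine i.)* Compute Tᵢ = GMM(Sᵢ, k). For each p ∈ Sᵢ, let f(p) be a nearest point of Tᵢ, and append the units of p to the queue of f(p). Send each q ∈ Tᵢ to the central machine, weighted by the length of its queue.
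2. *(Round 2, central machine.)* Run 𝒜 on the weighted set T = ⋃ᵢ Tᵢ. Send each triple (q, j, a) of the answer, together with its center c_j, to the machine holding q.
3. *(On receiving (q, j, a).)* Remove the next a units from the queue of q and label them j.

---

The only auxiliary fact we need is the pigeonhole argument of Gonzalez, which is also used in [6, 7].

**Lemma 1.** *Every p ∈ S satisfies d(p, f(p)) ≤ 2·OPT.*

*Proof.* Let p ∈ Sᵢ. We may assume p ∉ Tᵢ, so |Tᵢ| = k. Each point of Tᵢ, when chosen, was at least as far from its predecessors as p was. Hence the k + 1 points of Tᵢ ∪ {p} are pairwise at distance at least d(p, f(p)). Take one unit at each of them. Two of these units share a label in an optimal clustering, and so lie within 2·OPT of each other. □

We now prove the main theorem.

**Theorem 2** (Mirjalali and Zarrabi-Zadeh). *In any metric space, weighted balanced k-center has a two-round MPC algorithm with approximation factor 5α + 2, where α is the factor of a sequential algorithm. Each machine uses O(n/m + mk) space, and the average communication per machine is O(k).*

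*Proof.* We analyze Algorithm 1. The weighted set T is obtained by moving each unit u from x(u) to y(u) = f(x(u)). Fix an optimal clustering of S, with centers $c_1^*,\dots,c_k^*$. Keep its labels, and move each center $c_j^*$ to $f(c_j^*)$. The result is a clustering of T. By Lemma 1, a unit u with label j satisfies

$$d\big(y(u),f(c_j^*)\big)\le d\big(y(u),x(u)\big)+d\big(x(u),c_j^*\big)+d\big(c_j^*,f(c_j^*)\big)\le 5\cdot\mathrm{OPT}.\tag{1}$$

So the answer of 𝒜 has cost at most 5α·OPT. Its triples for q add up to the length of the queue of q, and its triples for j add up to at most L. Step 3 therefore labels every unit once and respects the capacities. A unit u that receives label j satisfies

$$d\big(x(u),c_j\big)\le d\big(x(u),y(u)\big)+d\big(y(u),c_j\big)\le(2+5\alpha)\cdot\mathrm{OPT}.\tag{2}$$

Round 1 sends at most mk weighted points. Thus 𝒜 and its answer occupy O(mk) words. Round 2 sends each triple of that answer to just one machine. The total communication is O(mk), or O(k) per machine on average.

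Finally, a queue is stored as a list of points with their remaining weights. Step 3 removes units in batches, each of which finishes either the front point or the current triple. Machine i therefore writes at most |Sᵢ| + O(mk) triples. Every machine uses O(n/m + mk) space, and all steps outside 𝒜 take polynomial time. □

**Remark 3.** The theorem also holds if 𝒜 is an external oracle, exempt from the memory bound, that delivers a long list of triples one at a time. In this case we use standard cycle canceling, as in [7, Lemma 3], but apply it as the triples arrive.

The central machine keeps a forest on T ∪ {1, …, k}, inserting (q, j, a) as an edge qj of weight a. If the new edge closes a cycle, that cycle is unique and has even length, possibly two. Alternately subtract and add its minimum weight around it, starting at a lightest edge, and delete the edges of weight zero. This restores a forest, preserves the total weight at each vertex, and uses only pairs that 𝒜 used. The final forest is thus a clustering of T, of no greater cost, with fewer than mk + k triples. The rest of the proof is unchanged.

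## 4 Removing the Sequential Algorithm

In this section we replace 𝒜 by a greedy procedure that runs in linear space. Growing a tree of well-separated leaders and passing leftover demand to parents is due to Khuller and Sussmann [5]; see also [2, 3]. We avoid their flow computation by spacing the leaders further apart and padding with dummy units.

Throughout this section, each unit u is located at y(u) ∈ T. For r ≥ 0, let G_r be the graph on T that joins points at distance at most 5r. For v ∈ T, let B(v) be the set of points of T within distance 4r of v. All arbitrary choices below follow a fixed order on T.

---

**Algorithm 2** Pack(T, r)

For each connected component K of G_r:

1. Make one point of K a *leader*, called the root. While some point of K is more than 8r from all leaders of K, choose such a point v adjacent to a point within 8r of a leader v′ of K. (One exists because K is connected.) Make v a leader with parent v′.
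2. Give each unit in K to its nearest leader in K. For each leader v with fewer than L units in B(v), add dummy units at v to bring this number to L.
3. Visit the leaders in reverse order of creation. If a non-root leader v holds h units, it passes h mod L units located in B(v) to its parent. Each visited leader then packs what it holds into as few clusters of size at most L as possible, all centered at itself.
4. Discard the dummy units.

---

**Lemma 4.** *Pack(T, r) serves every unit within distance 17r. For r = OPT, it creates at most k clusters.*

*Proof.* Fix a component K. Its leaders are more than 8r apart, so their balls B(v) ⊆ K are disjoint, and step 2 gives v all the units in B(v). After padding there are at least L of these, so step 3 can be carried out. By disjointness, no unit is passed twice.

A unit that is not passed is within 8r of its center. A leader is within 5r + 8r of its parent, so a passed unit is within 4r + 13r = 17r of its center.

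Let W_K be the number of units in K, dummies included. Every non-root leader keeps a multiple of L units, so K receives exactly ⌈W_K/L⌉ clusters.

Now let r = OPT, and consider the optimal labeling used in (1). By (1), all units with label j lie in the component of $f(c_j^*)$. Let k_K count the labels j with $f(c_j^*)\in K$, so that Σ_K k_K = k.

For each leader v of K, take a unit whose original location is v, and let j(v) be its label. Every unit u with this label has d(x(u), v) ≤ 2r, and hence y(u) ∈ B(v) by Lemma 1. It follows that the labels j(v) are distinct and are counted by k_K.

If dummies were added at v, then B(v) contains exactly L units, including all those labeled j(v). So these dummies can also be labeled j(v) without exceeding capacity. All W_K units now carry one of k_K labels, each used at most L times. Thus ⌈W_K/L⌉ ≤ k_K, and summing over K completes the proof. □

**Theorem 5.** *In any metric space, weighted balanced k-center has a deterministic two-round MPC algorithm with approximation factor 19, using O(n/m + mk) space per machine and O(k) average communication per machine.*

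*Proof.* Pack depends on r only through tests d(q, q′) ≤ tr, where q, q′ ∈ T and t ∈ {4, 5, 8}. Call the values d(q, q′)/t, including zero, *candidates*. The largest candidate not exceeding OPT produces the same run as r = OPT. By Lemma 4, the smallest candidate that produces at most k clusters is therefore at most OPT.

The central machine tries the candidates one at a time to find this value. It uses the resulting clustering in place of the answer of 𝒜, adding empty clusters if necessary. As in (2), the final cost is at most (2 + 17)·OPT.

The graph G_r need not be stored, since its edges can be tested on demand. Units are handled in batches, initially one per point of T and at most one batch of dummies per leader. Each pass and each cluster splits at most one batch. The number of clusters is known from the values W_K before packing, so a run that would create more than k can be abandoned. The procedure thus takes polynomial time and O(|T| + k) space, its answer included. The resource bounds follow as in Theorem 2. □

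## 5 Conclusion

The 5α + 2 bound rests on one pigeonhole argument, two distance estimates, and a count of forwarded triples. The same view of demand as labeled units gives a greedy two-round algorithm with factor 19. We do not know how far this factor can be lowered with O(k) average communication.

## References

[1] M. Bateni, A. Bhaskara, S. Lattanzi, and V. Mirrokni. Distributed balanced clustering via mapping coresets. In *Advances in Neural Information Processing Systems 27*, pages 2591–2599, 2014.

[2] M. Cygan, M. Hajiaghayi, and S. Khuller. LP rounding for k-centers with non-uniform hard capacities. In *Proc. 53rd FOCS*, pages 273–282, 2012.

[3] H. Ding, L. Hu, L. Huang, and J. Li. Capacitated center problems with two-sided bounds and outliers. arXiv:1702.07435, 2017.

[4] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 38:293–306, 1985.

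[5] S. Khuller and Y. J. Sussmann. The capacitated k-center problem. *SIAM J. Discrete Math.*, 13(3):403–418, 2000.

[6] G. Malkomes, M. J. Kusner, W. Chen, K. Q. Weinberger, and B. Moseley. Fast distributed k-center clustering with outliers on massive data. In *Advances in Neural Information Processing Systems 28*, pages 1063–1071, 2015.

[7] K. Mirjalali and H. Zarrabi-Zadeh. Massively parallel and streaming algorithms for balanced clustering. Preliminary version: Improved algorithms for distributed balanced clustering, in *Proc. TTCS*, LNCS 12281, pages 72–84, 2020. Statement numbers refer to the full version.
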